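# Repeated Games against Adversaries with Secret Budgets

Claude

*Autonomous unpublished manuscript*

## Abstract

Abernethy and Warmuth showed that a random playout gives the minimax strategy against an adversary whose budget is known. We ask what the player loses when only the adversary knows the budget. The minimax strategy then comes from *optimally stopping* the playout. This identifies every guarantee that can be met for many budgets at once, and it solves the game in which the budget is drawn from a prior. We compute the price of secrecy in three cases. For an unknown cost function, the best asymptotic ratio to the minimax loss is the growth rate of a random heap of pieces. For an unknown threshold, the worst-case ratio is exactly $e$. In the Hedge setting, a secret threshold costs as much as multiplying the number $n$ of experts by about $1.12\ln n$, and it costs strictly more if several experts may err together.

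## 1 Introduction

How much must a learner know about the constraint that its opponent obeys? In the games of Abernethy and Warmuth [1], an adversary picks letters from $\{1,\dots,n\}$ until a monotonic cost of his sequence passes a threshold $k$. The player pays for the weight he has placed on each chosen letter. His minimax strategy completes the game at random and measures how long it lasts. Running this playout requires both the cost function and $k$, and a learner will often have neither.

In this paper the budget is the adversary's secret. We show that the worst adversary still draws his letters at random, and uses the secret only to decide when to stop. A guarantee is therefore achievable exactly when no stopping rule for the playout violates it on average.

The playout method originates with Abernethy, Warmuth and Yellin [2]. Testing a guarantee against random play goes back to Cover [6], and Foster, Rakhlin and Sridharan [8] developed such tests for adaptive bounds. Closest to us, Luo and Schapire [11] solved Hedge with unit loss vectors when a random horizon is hidden from *both* sides. They left open the case where the adversary controls it, which Harvey, Liaw, Perkins and Randhawa [9] settled for two experts. Our theorem covers every $n$ and every family of budgets. We give three applications.

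**An unknown cost function.** Suppose the player knows only a graph $G$ on the letters, with the promise that the order of two consecutive letters matters only if they are adjacent in $G$. The best asymptotic ratio to the minimax loss equals the growth rate of a random heap on $G$. It is $n$ when nothing is promised and $1$ when only letter counts matter. For equal loss weights and a $d$-regular graph it lies between $d+1$ and $4d+2$, however large $n$ is. We know of no earlier work on this question.

**An unknown threshold.** When only $k$ is missing, [1] suggests a doubling trick. We show that the best ratio valid for all cost functions is $e$, so randomized doubling cannot be improved.

**The Hedge setting.** Let $k$ be the loss of the best expert, and write the optimal regret as $\gamma\sqrt k$ plus lower-order terms. We prove the last two rows of this table.

| Setting | $\gamma^2$ |
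|---|---|
| $k$ known [2] | $2\ln n-\ln\ln n+O(1)$ |
| $k$ secret, one expert errs per round | $2\ln n+\ln\ln n-\ln\pi+o(1)$ |
| $k$ secret, arbitrary loss vectors | $2\ln n+(2+o(1))\ln\ln n$ |

The best earlier bound of this form that we know for secret $k$ is $\gamma^2=4\ln n$, attained by AdaHedge [7]. When regret is measured against time instead of $k$, the optimal leading constant was obtained for independent Brownian experts in [10] and in general by Cai et al. (see [4]). The differences in our table lie beyond the leading constant.

## 2 Preliminaries

**Notation:** The letters are $[n]=\{1,\dots,n\}$. Finite sequences of letters form the set $[n]^*$, with empty sequence $\emptyset$, and $\rho_t$ is the prefix of $\rho$ of length $t$. A function on $[n]^*$ is *monotonic* if inserting a letter never decreases it. We write $\Delta_n$ for the simplex, $x_+=\max(x,0)$, and $\varphi,\mathcal N$ for the standard normal density and distribution function.

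### 2.1 The Setting: Secret Budgets

Fix a loss matrix $M=\mathrm{diag}(c_1,\dots,c_n)$ with all $c_i>0$. On $\rho=i_1\dots i_T$, a strategy $\mathbf w:[n]^*\to\Delta_n$ suffers
$$\mathrm{Loss}_{\mathbf w}(\rho)=\sum_{t=1}^T c_{i_t}w_{i_t}(\rho_{t-1}).$$
A *budget* is a nonempty set $L\subseteq[n]^*$ closed under deleting letters, such as $\{\rho:\mathrm{cost}(\rho)\le k\}$ for a monotonic cost. As in [1], the round that exceeds the budget is charged. The possible plays therefore form the set $L^+=\{\emptyset\}\cup\{\rho i:\rho\in L,\ i\in[n]\}$, which is also closed under deletion. Put
$$\mathrm{WorstCaseLoss}(\mathbf w;L)=\sup_{\rho\in L^+}\mathrm{Loss}_{\mathbf w}(\rho).$$
When the budget is secret, one strategy must serve for a whole family of budgets.

We run the playout in continuous time. Letter $i$ arrives according to an independent Poisson process of rate $1/c_i$, and $\sigma(t)$ is the sequence received by time $t$. Arrivals have mean spacing $\kappa=1/\sum_i c_i^{-1}$, and the letters are i.i.d. with probabilities $q_i=\kappa/c_i$. Every strategy loses at expected rate $\sum_i c_iw_i/c_i=1$. Hence, for every finite and possibly randomized stopping time $\theta$,
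$$\mathbb E\,\mathrm{Loss}_{\mathbf w}(\sigma(\theta))=\mathbb E\,\theta. \tag{1}$$

Let $\Phi(L)$ be the expected time at which $\sigma(t)$ leaves $L$. We consider only budgets with $\Phi(L)<\infty$. Theorem 4.1 of [1] says that $\min_{\mathbf w}\mathrm{WorstCaseLoss}(\mathbf w;L)=\Phi(L)$.

## 3 The Algorithm

Let $F:[n]^*\to\mathbb R\cup\{+\infty\}$ be monotonic, with $F(\emptyset)$ finite. We think of $F(\rho)$ as the loss the player is allowed on $\rho$.

A *stopping rule* is the arrival time $\theta$ of the $\tau$-th letter, where $\tau\ge0$ is a bounded stopping time of the letter sequence. Define the optimal stopping value, or Snell envelope [13],
$$\Psi(\rho)=\sup_{\theta}\ \mathbb E\big[\theta-F(\rho\,\sigma(\theta))\big].$$
Suppose $\Psi(\emptyset)<\infty$. Then
$$\Psi(\rho)\ge-F(\rho),\qquad \Psi(\rho)\ge\Psi(\rho i),\qquad \Psi(\rho)\ge\kappa+\sum_iq_i\Psi(\rho i). \tag{2}$$
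The first inequality comes from stopping at once. The second follows from $F(\rho\eta)\le F(\rho i\eta)$. The third comes from drawing one letter and then using a nearly optimal rule. In particular $\Psi(\rho)$ is finite whenever $F(\rho)$ is.

---

**Algorithm 1** Stopped playout strategy

Input: state $\rho$ with $F(\rho)<\infty$ (otherwise play arbitrarily)

Compute: $d_i=\min\{1,\ (\Psi(\rho)-\Psi(\rho i))/c_i\}$ for each $i$

Play: $w_i(\rho)=d_i/\sum_jd_j$

---

## 4 Minimax Optimality

We first check that the algorithm is well defined, and then that it cannot be beaten.

**Lemma 4.1.** *The vector $\mathbf w(\rho)$ is a distribution, and $c_iw_i(\rho)\le\Psi(\rho)-\Psi(\rho i)$.*

*Proof.* By (2), each $d_i\ge0$, so it suffices to show $\sum_id_i\ge1$. This is clear if some $d_i=1$. Otherwise (2) gives $\sum_id_i=\kappa^{-1}\big(\Psi(\rho)-\sum_iq_i\Psi(\rho i)\big)\ge1$. $\square$

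**Theorem 4.1.** *For every $F$ as above,*
$$\inf_{\mathbf w}\ \sup_\rho\ \big[\mathrm{Loss}_{\mathbf w}(\rho)-F(\rho)\big]=\Psi(\emptyset).$$
*When this value is finite, Algorithm 1 attains it.*

*Proof.* If $F(\rho)<\infty$, then $F$ is finite on all prefixes of $\rho$. Summing Lemma 4.1 along $\rho$, the loss of Algorithm 1 is at most $\Psi(\emptyset)-\Psi(\rho)\le\Psi(\emptyset)+F(\rho)$.

Conversely, fix any strategy and any stopping rule $\theta$. By (1), the mean of $\mathrm{Loss}-F$ on $\sigma(\theta)$ is $\mathbb E[\theta-F(\sigma(\theta))]$. The supremum over $\rho$ is at least this mean. $\square$

**Corollary 4.1.** *Let $(L_j)$ be any family of budgets, with targets $a_j\ge0$. Some strategy has $\mathrm{WorstCaseLoss}(\mathbf w;L_j)\le a_j$ for all $j$ if and only if every stopping rule satisfies*
$$\mathbb E\,\theta\le\mathbb E\,\inf\{a_j:\sigma(\theta)\in L_j^+\}.$$

*Proof.* Apply the theorem to the monotonic function $F(\rho)=\inf\{a_j:\rho\in L_j^+\}$, with $\inf\emptyset=\infty$. $\square$

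The theorem also covers the adversarial horizon of [11] for unit loss vectors. There $F(\rho)$ is the least letter count plus a nondecreasing function of the length of $\rho$.

### 4.1 Extension: a Prior on the Budget

Suppose the budget is drawn from $L_1,\dots,L_m$ with known probabilities $\lambda_j>0$ and is shown only to the adversary. Define $v(\lambda)$ as the supremum of $\mathbb E\theta$ over randomized stopping rules $\theta$ and random indices $J$, jointly distributed with the playout, such that $J$ has law $\lambda$ and $\sigma(\theta)\in L_J^+$.

**Theorem 4.2.** $\displaystyle\min_{\mathbf w}\sum_j\lambda_j\,\mathrm{WorstCaseLoss}(\mathbf w;L_j)=v(\lambda)$.

*Proof.* For any admissible $(\theta,J)$, equation (1) gives $\mathbb E\theta\le\mathbb E\,\mathrm{WorstCaseLoss}(\mathbf w;L_J)$. This is the lower bound.

The function $v$ is bounded by $\sum_j\Phi(L_j)$, since $\theta$ is at most the exit time from $L_J$. It is concave on the simplex, since two admissible pairs can be mixed by an initial coin toss. As $\lambda$ is an interior point, some vector $\mathbf a$ satisfies $v(\lambda')\le\mathbf a\cdot\lambda'$ for all $\lambda'$, with equality at $\lambda$. Its entries are nonnegative because $v$ is.

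Take any stopping rule for which the right side in Corollary 4.1 is finite, and let $J$ attain the infimum there. Then $\mathbb E\theta\le v(\text{law of }J)\le\mathbb E a_J$. So the targets $a_j$ are simultaneously achievable, and their mean is $v(\lambda)$. $\square$

For this game, Section 4.1 of [1] sketches a different solution, which averages the playout length over the posterior. That potential starts at $\sum_j\lambda_j\Phi(L_j)$, which is not in general the value.

For example, let $n=2$ and $M=I$, and let $L_j$ forbid the letter $j$. Then $\Phi(L_1)=\Phi(L_2)=1$. Under the uniform prior, stop when both letters have appeared and let $J$ be the last letter. This gives $v\ge3/2$. The next section shows that the worst possible discrepancy is a factor of $n$.

## 5 An Unknown Cost Function

Let $G$ be a graph on $[n]$. Two letters *commute* if they are distinct and not adjacent in $G$. A *$G$-budget* is a budget closed under swapping consecutive commuting letters. For the complete graph this is no restriction. For the edgeless graph, membership depends only on letter counts, as in the Hedge and market applications of [1].

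The answer involves a heap of pieces [15], whose random growth is studied in [14]. Each vertex $i$ has a height $y_i$, initially $0$. Pieces labelled $i$ fall at rate $1/c_i$, with independent exponential thicknesses of mean $c_i$. A piece of thickness $X$ changes $y_i$ to
$$X+\max\{y_j: j=i\text{ or }j\text{ is adjacent to }i\}.$$
Let $H(u)=\max_iy_i$ at time $u$.

The height built over two successive time intervals is at most the sum of the heights built over each separately. By Kingman's subadditive theorem, $H(u)/u$ converges almost surely and in mean to a constant $g=g(G,M)$. Each label contributes thickness at mean rate $1$, so $1\le g\le n$.

**Theorem 5.1.** *The growth rate $g$ is the infimum of those $r$ for which some strategy and some constant $C$ satisfy*
$$\mathrm{WorstCaseLoss}(\mathbf w;L)\le r\,\Phi(L)+C\quad\text{for every $G$-budget }L.$$

*Proof.* Let $\langle\rho\rangle$ be the smallest $G$-budget containing $\rho$. A sequence $\eta$ belongs to $\langle\rho\rangle$ exactly when its positions can be matched injectively to equal letters of $\rho$, keeping the order of every noncommuting pair. Indeed, deletions and allowed swaps preserve such a matching. Conversely, given a matching, delete the unmatched letters of $\rho$ and bubble-sort the rest. Only commuting letters get swapped.

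Take a second, independent playout $\sigma'$ and match it greedily into $\sigma$. Let $y_j$ be the arrival time in $\sigma$ of the last matched copy of $j$. A new letter $i$ of $\sigma'$ is matched to the first $i$ in $\sigma$ that comes after $y_i$ and after $y_j$ for all neighbours $j$. By induction, no valid matching places any letter earlier.

The arrivals of $i$ after $y_i$ have not yet been inspected, so the wait for this match is a fresh exponential of mean $c_i$. Thus the $y_j$ evolve exactly as the heap does, and
$$\sigma'(u)\in\langle\sigma(t)\rangle\iff H(u)\le t.$$
With $U(t)=\inf\{u:H(u)>t\}$, this says that
$$\Phi(\langle\sigma(t)\rangle)=\mathbb E[U(t)\mid\sigma]. \tag{3}$$

For the upper bound, let $r>g$ and $S=\sup_u(H(u)-ru)$. Choose $m$ with $\mathbb EH(m)<rm$ and cut time into blocks of length $m$. By subadditivity, $S$ is at most $rm$ plus the maximum of a random walk with negative drift and finite variance. Hence $\mathbb ES<\infty$.

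Every stopping rule satisfies $\theta<H(U(\theta))\le rU(\theta)+S$. By (3), the monotonic function $F(\rho)=r\Phi(\langle\rho\rangle)$ therefore has $\Psi(\emptyset)\le\mathbb ES$. If $\rho\in L$, then $\langle\rho\rangle\subseteq L$. Adding the cost of the last round, Theorem 4.1 gives the claim with $C=\mathbb ES+\max_ic_i$.

For the lower bound, apply the assumed guarantee to $L=\langle\sigma(t)\rangle$. By (1) and (3),
$$t\le r\,\mathbb EU(t)+C.$$
Now $U(t)/t\to1/g$ almost surely. Also, $U(t)$ is at most the time that pieces labelled $1$ need to exceed total thickness $t$, and this time has second moment $O(t^2)$. So $\mathbb EU(t)/t\to1/g$, which gives $r\ge g$. $\square$

This strategy can avoid optimal stopping. Replace $\Phi(\langle\cdot\rangle)$ by the exit time of $\sigma'$, and in the definition of $\Psi$ take the supremum over all times inside the expectation. The inequalities (2) and the bound $\Psi(\emptyset)\le\mathbb ES$ still hold, and the potential is now a plain average over two playouts.

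**No promise.** On the complete graph all pieces stack, so $g=n$. Here even $C=0$ is possible, by the harmonic rule of Raghavan and Snir [12]. Draw a letter from $\mathbf q$, stay on it until it is hit, and repeat. The letters on which the player is hit form a prefix of a playout. Apart from the last, they also form a subsequence of a member of $L$. Each draw costs $\sum_iq_ic_i=n\kappa$ on average, so Wald's identity bounds the expected loss by $n\Phi(L)$.

It follows that $v(\lambda)\le n\sum_j\lambda_j\Phi(L_j)$ for every prior. This is tight. Let $M=I$, and let $L$ consist of the subsequences of a uniformly random sequence of length $m$. Stopping after $m$ letters gives $v\ge m/n$. In the greedy matching each of the $m$ letters is used with probability $1/n$, so $\mathbb E\Phi(L)=(1+m/n)/n$. The ratio approaches $n$ as $m$ grows.

**Sparse graphs.** For equal weights, the price is governed by the degrees.

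**Corollary 5.1.** *Let $M=I$, and let $G$ have minimum degree $d$ and maximum degree $D$. Then $g\ge d+1$. For each $\beta\in(0,1)$, one strategy achieves*
$$\mathrm{WorstCaseLoss}(\mathbf w;L)\le\frac{D+\beta}{\beta(1-\beta)}\,\Phi(L)+\frac{1+\ln n}{\beta}+1$$
*for every $G$-budget. In particular $g\le4D+2$, and $g=1$ when $D=0$.*

*Proof.* Pieces land on the highest piece at rate at least $d+1$, and each raises $H$ by $1$ on average. This is the lower bound.

Let $r$ be the coefficient of $\Phi(L)$, and let $Y=\sum_ie^{\beta y_i}$. Bounding each maximum by a sum, the drift of $Y$ is at most $\big(\frac{D+1}{1-\beta}-1\big)Y=\beta rY$. So $e^{-\beta ru}Y$ is a nonnegative supermartingale started at $n$. Its maximal inequality gives $\Pr(S\ge x)\le ne^{-\beta x}$, whence $\mathbb ES\le(1+\ln n)/\beta$. Conclude as in Theorem 5.1. $\square$

## 6 An Unknown Threshold

Now the cost function is known and the budgets are $L_k=\{\rho:\mathrm{cost}(\rho)\le k\}$. Write $\Phi_k=\Phi(L_k)$. The upper bound below is the standard randomized doubling argument from online bidding [5], where $e$ is also optimal. Our player sees every move and may mix strategies freely, but in the worst case this does not help him.

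**Theorem 6.1.** *For every monotonic cost, some strategy has $\mathrm{WorstCaseLoss}(\mathbf w;L_k)\le e\,\Phi_k$ for all $k$. No smaller constant works for all $n$ and all costs, even when $M=I$.*

*Proof.* For a bid $B$, let $L(B)$ be the union of the $L_k$ with $\Phi_k\le B$. These budgets are nested, so a nonempty $L(B)$ has value at most $B$. Use the bids $e^{j+\xi}$ for $j\in\mathbb Z$, with $\xi$ uniform on $[0,1]$. On each round, follow the minimax strategy for the smallest bid whose budget contains the current sequence.

The rounds played under bid $B$ cost at most $B$ in total. Against $L_k$, we never go past the first bid that is at least $\Phi_k$. That bid has mean $(e-1)\Phi_k$, and the sum of all bids up to it is $e/(e-1)$ times as large. Averaging the weights over $\xi$ gives the strategy.

For the lower bound, fix positive integers $m$ and $p$. Give the letters levels in $\{1,\dots,mp+1\}$ so that exactly $p^k(p+1)^{mp-k}$ letters have level above $k$, for $0\le k\le mp$. Let the cost be the highest level seen, with $\mathrm{cost}(\emptyset)=0$. Then $\Phi_k=(1+1/p)^k\Phi_0$.

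Run the playout in stages. A stage that begins at cost $k$ lasts until the cost jumps to some $k+J$, so its mean length is $\Phi_k$. Stop if $J>p$ or if this was stage $m$. The sequence then lies in $L_k^+$. We have $\Pr(J>i)=(1+1/p)^{-i}$ for $i\le p$, and so
$$\mathbb E\big[\Phi_{k+J};\,J\le p\big]=\sum_{i=1}^p\frac{\Phi_k}{p}=\Phi_k.$$
By induction, each stage has $\mathbb E[\Phi_k;\ \text{the stage is reached}]=\Phi_0$, where $k$ is its starting cost. Hence $\mathbb E\theta=m\Phi_0$, while the budget at which we stop has mean value $\big((m-1)(1+1/p)^{-p}+1\big)\Phi_0$. By (1), the constant is at least the ratio of these two numbers, which tends to $e$ as $m,p\to\infty$. $\square$

## 7 The Hedge Setting

In the Hedge game the adversary picks $\ell\in[0,1]^n$ and the player loses $\mathbf w\cdot\ell$. Let $\mathbf s$ be the vector of cumulative losses, and let $k=\min_is_i$. We study guarantees of the form
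$$\mathrm{Loss}\le k+\gamma\sqrt k+C\quad\text{at all times}. \tag{4}$$
Let $\Gamma_n$ be the infimum of those $\gamma$ for which (4) is achievable with some $C$. Define $\gamma_n$ in the same way when $\ell$ must be a unit vector, which is the budgeted game with $M=I$.

For a known threshold, unit vectors are the worst binary losses [2]. The value is the expected maximum of $n$ independent Gamma$(k+1)$ variables. The corresponding constant is therefore the expected maximum $m_n$ of $n$ independent standard normals, and
$$m_n^2=2\ln n-\ln\ln n-\ln(4\pi)+2\gamma_E+o(1),$$
where $\gamma_E$ is Euler's constant.

**Theorem 7.1.** *As $n\to\infty$,*

*(a) $\gamma_n^2=2\ln n+\ln\ln n-\ln\pi+o(1)$;*

*(b) $\Gamma_n^2=2\ln n+(2+o(1))\ln\ln n$.*

*Both upper bounds hold with $C=O(\ln n)$, and both lower bounds use only binary losses.*

By (a), $\gamma_n^2=m_{n'}^2+o(1)$ for $n'\sim2e^{-\gamma_E}\,n\ln n$. By (b), the reduction to unit vectors (Lemma 5.1 of [1]) fails once the threshold is secret.

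### 7.1 Upper Bounds

Let $u\ge0$ be a nondecreasing $C^1$ function with nondecreasing, piecewise continuous second derivative. Put
$$f(s,t)=\sqrt t\,u(z),\qquad z=\frac{t-s}{\sqrt t},\qquad \mathcal Au=u''-zu'+u.$$
We have $\partial_tf=u'+(u-zu')/(2\sqrt t)$. Taylor's theorem and the monotonicity of $u''$ then give
$$\partial_tf(s,t)+f(s+1,t)-f(s,t)\le\frac{\mathcal Au(z)}{2\sqrt t}. \tag{5}$$
Let $N_i(t)$ count the letter $i$ in $\sigma(t)$, and let $Z_i(t)=(t-N_i(t))/\sqrt t$. By (5) and Dynkin's formula, every bounded stopping time satisfies
$$0\le\mathbb Ef(N_i(\theta),\theta)\le\mathbb E\int_0^\theta\mathcal Au(Z_i(t))\,d\sqrt t. \tag{6}$$

For $b\ge0$, define $h_b(z)=\int_b^z(z-y)e^{y^2/2}\,dy$ for $z\ge b$, and $h_b(z)=0$ otherwise. Differentiation shows that
$$\mathcal Ah_b=e^{b^2/2}\,\mathbf 1[z\ge b].$$
The case $b=0$ gives the confluent hypergeometric potential of [9, 10]. Part (a) will use a large $b$.

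**Lemma 7.1.** *Let $\gamma>b$ and $u=h_b/h_b'(\gamma)$. For all $k\ge0$ and $t>0$,*
$$t+u(\gamma)\sqrt t-f(k,t)\le k+\gamma\sqrt k+\gamma^2+1.$$

*Proof.* With $z=(t-k)/\sqrt t$, the left side is $k+\sqrt t\,[z+u(\gamma)-u(z)]$. The function $u'$ is convex, with $u'(0)=0$ and $u'(\gamma)=1$, so $u(\gamma)\le\gamma/2$. Since $\mathcal Au\ge0$, it follows that $u''(\gamma)\ge\gamma/2$.

Put $y=(z-\gamma)_+$. The bracket is at most $\gamma-\gamma y^2/4$, and $\sqrt t\le\sqrt k+\gamma+y$. Their product is at most $\gamma\sqrt k+\gamma^2+\gamma y-\gamma^2y^2/4$ whenever the bracket is positive. Finally, $\gamma y-\gamma^2y^2/4\le1$. $\square$

*Proof of the upper bound in (b).* Take $b=0$, choose $\gamma$ with $h_0(\gamma)=n$, and let $u$ be as in Lemma 7.1. Since $h_0(z)\sim e^{z^2/2}/z^2$, we have $\gamma^2=2\ln(2n\ln n)+o(1)$. Define
$$V(\mathbf s,t)=\sum_if(s_i,t)-u(\gamma)\sqrt t-t.$$

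---

**Algorithm 2** Hedge with a secret threshold

Input: cumulative losses $\mathbf s$

Find: $t>0$ minimizing $V(\mathbf s,t)$

Play: weights proportional to $d_i=f(s_i,t)-f(s_i+1,t)$

---

A minimizer exists, because $V\to0$ from below as $t\to0$ and $V\to\infty$ as $t\to\infty$. Since $n\mathcal Au\le u(\gamma)$, summing (5) gives $\partial_tV\le\sum_id_i-1$. So $\sum_id_i\ge1$ at the minimizer. By convexity of $f$ in $s$,
$$\mathbf w\cdot\ell\le\sum_id_i\ell_i\le V(\mathbf s,t)-V(\mathbf s+\ell,t).$$
Thus each round's loss is at most the drop in $\min_tV$, which starts below zero. The total loss is at most $-\min_tV(\mathbf s,t)$, and Lemma 7.1 gives (4) with $C=\gamma^2+1$. $\square$

For (a), let $K_t$ be the number of $i$ with $Z_i(t)\ge b$. The next lemma says that stopping cannot inflate this count noticeably.

**Lemma 7.2.** *Let $b=\sqrt{2\ln n}-1$. There is $\nu\sim n/(b\sqrt{2\pi})$ such that all bounded stopping times satisfy*
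$$e^{b^2/2}\,\mathbb E\int_0^\theta K_t\,d\sqrt t\le\nu\,\mathbb E\sqrt\theta.$$

*Proof.* We first show that $\Pr(Z_i(t)\ge z)\le\varphi(z)/z$ for all $t$, once $z$ exceeds an absolute constant. By increasing $z$, we may assume that $m=t-z\sqrt t$ is a nonnegative integer. Let $\epsilon=z/\sqrt t$. The Chernoff exponent is
$$I=t\big[(1-\epsilon)\ln(1-\epsilon)+\epsilon\big]\ge z^2/2+z^2\epsilon/6.$$
If $\epsilon\ge1/2$, the bound $e^{-I}$ suffices. Otherwise, a geometric series and Stirling's bound give
$$\Pr(N_i(t)\le m)\le\frac{\Pr(N_i(t)=m)}{\epsilon}\le\frac{e^{-I}}{z\sqrt{2\pi(1-\epsilon)}}\le\frac{\varphi(z)}z.$$

Next let $K'_t$ count the $i$ with $Z_i(t)\ge2b$. The function $e^{bz}$ satisfies
$$\mathcal Ae^{bz}=(b^2-bz+1)e^{bz}\le e^{b^2}-e^{2b^2}\,\mathbf 1[z\ge2b].$$
So (6) gives $\mathbb E\int_0^\theta K_t'\,d\sqrt t\le ne^{-b^2}\,\mathbb E\sqrt\theta$.

Now compare time $t$ with the earlier time $t'=t/b^6$, and put $b'=b-2/b^2$. If $Z_i(t)\ge b$ and $Z_i(t')<2b$, then the process $t-N_i(t)$ has risen by at least $b'\sqrt{t-t'}$ over $[t',t]$. The number $Y_t$ of experts with such a rise is binomial and independent of the past at time $t'$. Its mean is at most $\mu=n\varphi(b')/b'$, so $\mathbb E(Y_t-\mu)_+\le\sqrt\mu$. We have
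$$K_t\,\mathbf 1[\theta>t]\le\mu\,\mathbf 1[\theta>t]+\big(K'_{t'}+(Y_t-\mu)_+\big)\mathbf 1[\theta>t'].$$
Taking expectations and integrating against $d\sqrt t=b^3\,d\sqrt{t'}$ yields
$$\mathbb E\int_0^\theta K_t\,d\sqrt t\le\big(\mu+b^3ne^{-b^2}+b^3\sqrt\mu\big)\,\mathbb E\sqrt\theta.$$
Finally $\mu\sim n\varphi(b)/b=e^{b+1/2}/(b\sqrt{2\pi})$, which dominates the other two terms. $\square$

*Proof of the upper bound in (a).* Take $b$ and $\nu$ from Lemma 7.2. Choose $\gamma$ with $h_b(\gamma)=\nu$, and let $u$ be as in Lemma 7.1. By (6) and Lemma 7.2,
$$\mathbb E\sum_if(N_i(\theta),\theta)\le u(\gamma)\,\mathbb E\sqrt\theta.$$
Truncation and Fatou's lemma extend this to all stopping rules. With $k=\min_iN_i(\theta)$, Lemma 7.1 now gives
$$\mathbb E\theta\le\mathbb E\big[\theta+u(\gamma)\sqrt\theta-f(k,\theta)\big]\le\mathbb E\big[k+\gamma\sqrt k+\gamma^2+1\big].$$
By Theorem 4.1, guarantee (4) is achievable with $C=\gamma^2+1$.

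It remains to evaluate $\gamma$. As $b\to\infty$, we have $h_b(z)\sim e^{z^2/2}/z^2$ uniformly for $z\ge b+1$. It follows that $b+1<\gamma<b+2$ and $e^{\gamma^2/2}\sim n\gamma/\sqrt{2\pi}$. Taking logarithms gives the formula in (a). $\square$

### 7.2 Lower Bounds

Let $B_1,\dots,B_m$ be independent Brownian motions. We stop at a square-root boundary, as in [3, 9]:
$$\zeta=\inf\{t\ge1:\max_iB_i(t)\ge a\sqrt t\}.$$

**Lemma 7.3.** *For $x\ge1$ we have $\Pr(\sqrt\zeta>x)\le x^{-m\Lambda(a)}$, where $\Lambda(a)\ge(1-o(1))\,a\varphi(a)$ as $a\to\infty$.*

*Proof.* Each process $e^{-s}B_i(e^{2s})$ is a stationary Ornstein–Uhlenbeck process. It stays below $a$ for time $s$ with probability at most $e^{-\Lambda(a)s}$, where the Dirichlet eigenvalue $\Lambda(a)$ is the infimum of $\int(\chi')^2\varphi\big/\int\chi^2\varphi$ over functions $\chi$ vanishing on $[a,\infty)$.

For such $\chi$ we have $\int\chi\varphi=-\int_{-\infty}^a\chi'\mathcal N$. The Gaussian Poincaré inequality and Cauchy–Schwarz give
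$$\int\chi^2\varphi\le\int(\chi')^2\varphi+\Big(\int\chi\varphi\Big)^2\le\Big(1+\int_{-\infty}^a\frac{\mathcal N^2}{\varphi}\Big)\int(\chi')^2\varphi.$$
The factor in parentheses is asymptotic to $1/(a\varphi(a))$. Independence finishes the proof. $\square$

Suppose (4) is achievable. Let each expert suffer unit losses at the ticks of a rate-one Poisson clock $N_i$, where several experts may share a clock during an initial period $[0,R]$. The player still loses at expected rate $1$, so
$$\mathbb E\big[\theta-\min_iN_i(\theta)\big]\le\gamma\,\mathbb E\sqrt{\min_iN_i(\theta)}+C.$$
As $R\to\infty$, the processes $(Rt-N_i(Rt))/\sqrt R$ converge to Brownian motions $X_i$. For the stopping times $\tau$ used below, this yields
$$\mathbb E\big[\max_iX_i(\tau)-\gamma\sqrt\tau\big]\le0. \tag{7}$$
To justify the limit, first truncate $\tau$ at a fixed time. It is then an almost surely continuous function of the Brownian path, so Donsker's theorem and Doob's $L^2$ inequality apply. When $\mathbb E\sqrt\tau<\infty$, the Burkholder–Davis–Gundy inequality lets us remove the truncation by dominated convergence.

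*Proof of the lower bound in (a).* Use independent clocks, so that all losses are unit vectors. Fix $\epsilon>0$ and put $a^2=2\ln n+\ln\ln n-\ln\pi-\epsilon$. Then $na\varphi(a)\to e^{\epsilon/2}>1$. By Lemma 7.3 with $m=n$, we have $\mathbb E\sqrt\zeta<\infty$ for large $n$. Taking $\tau=\zeta$ in (7) gives $\gamma\ge a$. $\square$

*Proof of the lower bound in (b).* Fix $\epsilon\in(0,1/2)$, and suppose that $\gamma^2=2\ln n+(2-2\epsilon)\ln\ln n$ is achievable. Define $\zeta$ with $m=\lfloor n/2\rfloor$ and $a^2=2\ln n+(1-\epsilon)\ln\ln n$. Then $m\Lambda(a)\to\infty$, so $Q=\mathbb E\sqrt\zeta\to1$. Put $\delta=\gamma-a$ and define $x>0$ by
$$x^2=2Q\gamma\delta=(1-\epsilon+o(1))\ln\ln n.$$

Form two groups of $m$ experts. Those in the first group are always independent. Those in the second share one clock until rescaled time $1$, and are independent afterwards. Let $W$ be their common position at time $1$, a standard normal. This gives the adversary early news of how well the second group will do.

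If $W\le x$, stop at the time $\zeta$ of the first group. The conditional mean of the quantity in (7) is at least $-\delta Q$.

If $W>x$, apply the boundary rule to the second group's increments after time $1$, with time stretched by the factor $(\gamma/x)^2$. This stops at $1+\zeta'$, where $\sqrt{\zeta'}\ge\gamma/x$ and $\mathbb E\sqrt{\zeta'}=Q\gamma/x$. At that time $\max_iX_i\ge W+a\sqrt{\zeta'}$, and $\sqrt{1+\zeta'}\le\sqrt{\zeta'}+x/(2\gamma)$. So the conditional mean is at least
$$W-\delta Q\gamma/x-x/2=W-x.$$

Inequality (7) therefore forces $\mathbb E(W-x)_+\le\delta Q$. The left side is $(\ln n)^{-(1-\epsilon)/2+o(1)}$ and the right side is $(\ln n)^{-1/2+o(1)}$. This is a contradiction for large $n$. $\square$

## 8 Open problem

Stopped playouts give the exact minimax strategy against a secret budget. We have not shown that this strategy can be computed efficiently in general. A known budget calls for a single Monte Carlo average, whereas an optimal stopping value involves nested ones. The strategies of Sections 5 and 6 and Algorithm 2 avoid the nesting, but they need not be minimax on each instance. This leaves the following question: **Can the minimax strategy for a secret threshold be approximated to accuracy $\epsilon$ with polynomially many playouts?**

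## References

[1] J. Abernethy and M. K. Warmuth. Repeated games against budgeted adversaries. In *NIPS*, 2010.

[2] J. Abernethy, M. K. Warmuth, and J. Yellin. Optimal strategies from random walks. In *COLT*, 2008.

[3] L. Breiman. First exit times from a square root boundary. In *Fifth Berkeley Symposium on Mathematical Statistics and Probability*, 1967.

[4] J. Calder and N. Drenska. On prediction from expert advice with more than five experts. arXiv:2610.05186, 2026. The result of Cai et al. is cited here as reported in that paper.

[5] M. Chrobak, C. Kenyon, J. Noga, and N. E. Young. Incremental medians via online bidding. *Algorithmica*, 50, 2008.

[6] T. M. Cover. Behavior of sequential predictors of binary sequences. In *Fourth Prague Conference on Information Theory*, 1965.

[7] S. de Rooij, T. van Erven, P. D. Grünwald, and W. M. Koolen. Follow the leader if you can, hedge if you must. *JMLR*, 15, 2014.

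[8] D. J. Foster, A. Rakhlin, and K. Sridharan. Adaptive online learning. In *NIPS*, 2015.

[9] N. J. A. Harvey, C. Liaw, E. Perkins, and S. Randhawa. Optimal anytime regret with two experts. arXiv:2002.08994, 2020.

[10] N. J. A. Harvey, C. Liaw, and V. S. Portella. Continuous prediction with experts' advice. arXiv:2206.00236, 2022.

[11] H. Luo and R. E. Schapire. Towards minimax online learning with unknown time horizon. In *ICML*, 2014.

[12] P. Raghavan and M. Snir. Memory versus randomization in on-line algorithms. *IBM Journal of Research and Development*, 38, 1994.

[13] J. L. Snell. Applications of martingale system theorems. *Transactions of the AMS*, 73, 1952.

[14] A. M. Vershik, S. Nechaev, and R. Bikbov. Statistical properties of locally free groups with applications to braid groups and growth of random heaps. *Communications in Mathematical Physics*, 212, 2000.

[15] G. X. Viennot. Heaps of pieces, I: Basic definitions and combinatorial lemmas. In *Combinatoire énumérative*, Springer, 1986.
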